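# Shannon Inequalities Decide the Solvability of 3s/nt Sum-Networks Exactly up to Four Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a 3s/nt sum-network, each of $n$ terminals must recover the sum of three source messages over a directed acyclic network with unit-capacity links. Song, Yuen, Cai and Feng characterized scalar linear solvability for terminal-separable networks and for $n=3$, and left $n=4$ for later work. We prove that for $n\le4$ a scalar linear solution exists if and only if the Shannon inequalities allow rate one. In this range, if vector or nonlinear codes approach rate one, then a scalar linear code over some field attains it. The bound on $n$ is sharp. We construct a 3s/5t network with five coding regions for which the Shannon inequalities allow rate one, while the zero-error capacity is at most $35/36$ over every finite abelian group. A modification gives a 3s/6t network that has no scalar linear solution over any field, but has a two-dimensional linear solution over every field of odd characteristic.

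## I. Introduction

Coding at intermediate nodes lets a multicast network meet its cut bound [1], and scalar linear codes are enough for this [2]. Much less is known for sum-networks, whose terminals all demand the sum of the source messages.

With two sources or two terminals, it suffices that each source reaches each terminal [3]. Shenvi and Dey [4] characterized the solvable 3s/3t networks. They also showed that scalar linear codes suffice for them, and that the connected unsolvable ones have capacity $2/3$. Song, Yuen, Cai and Feng [5] used region decomposition to decide scalar linear solvability of *terminal-separable* 3s/nt networks, and found a single obstruction for $n=3$. Both [5] and its extended version [6] announce a characterization for $n=4$ and postpone it. We know of no published one.

For general network coding problems, the Shannon inequalities can fail to detect unsolvability [7]. The non-Pappus matroid [8] gives networks with vector linear solutions but no scalar ones [9]. Rai and Dey [10] transferred such separations between classes of codes to sum-networks. Their reduction turns $m$ unicast sessions into $m+1$ sources, so it yields three sources only from two sessions.

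We determine how many terminals a three-source network can have before the Shannon inequalities stop deciding its solvability.

- For $n\le4$, a scalar linear solution exists exactly when the Shannon inequalities allow rate one. No separability is assumed (Theorem 4.5).
- For $n=5$, and hence for every larger $n$, they can allow rate one although the capacity is at most $35/36$ (Theorem 5.1).
- For $n=6$, a network can be unsolvable in the scalar sense of [5] and still carry the sum at rate one (Theorem 5.3).

The first proof extends the generic code construction of [5] to regions that combine all three sources and feed several terminals. Both examples come from the Pappus configuration, with the sum as one of its nine points. The capacity bound uses the conditional copy of Zhang and Yeung [11].

Section II fixes the model, and Section III collects the tools. Section IV treats four terminals, Section V gives the examples, and Section VI concludes.

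## II. Models and Notations

Let $G$ be a finite directed acyclic graph with sources $s_1,s_2,s_3$ and terminals $t_1,\dots,t_n$. As in [5], its link set $E$ includes a *source link* entering each source and a *terminal link* leaving each terminal. We write $\mathrm{In}(e)$ for the set of links entering the tail of $e$. Links that no source can reach are discarded.

**Definition 2.1 (Codes and Capacity).** Let $\mathcal A$ be a nontrivial finite abelian group. In a $(k,l)$ *code* over $\mathcal A$, the source links carry $x,y,z\in\mathcal A^k$, the terminal links carry $x+y+z$, and all other links carry elements of $\mathcal A^l$. The message on each non-source link $e$ must be a function of the messages on $\mathrm{In}(e)$. The *capacity* over $\mathcal A$ is the supremum of $k/l$. A *scalar linear solution* is a $(1,1)$ code over a field in which all these functions are linear.

A *polymatroid* is a monotone submodular real set function $h$ with $h(\emptyset)=0$. We call $h(Y)$ the rank of $Y$. The closure $\mathrm{cl}(Y)=\{e:h(Y\cup\{e\})=h(Y)\}$ has the same rank as $Y$.

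**Definition 2.2 (Polymatroid Solution).** Let $\sigma$ be a new element, standing for the sum. A *polymatroid solution* of $G$ is a polymatroid on $E\cup\{\sigma\}$ such that:

1. each element has rank at most 1;
2. the set consisting of $\sigma$ and the three source links has rank 3, as do all its three-element subsets;
3. $e\in\mathrm{cl}(\mathrm{In}(e))$ for each non-source link $e$, and $\sigma\in\mathrm{cl}(e)$ for each terminal link $e$.

We say that the Shannon inequalities *allow rate one* if such a solution exists. This is a linear programming condition.

**Lemma 2.3.** If $G$ has capacity at least 1 over some $\mathcal A$, then it has a polymatroid solution.

*Proof.* Take a sequence of codes with $\liminf k/l\ge1$, and use independent uniform inputs. Divide the joint entropies of the link messages and the sum by $k\log|\mathcal A|$. The resulting polymatroids are bounded, and any limit point satisfies Definition 2.2. ∎

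## III. Region Decomposition and Colored Points

### A. Region Graph

We use the basic region decomposition [5], [12]. It partitions $E$ into *regions*, each with a leading link. Every other link of a region has all its incoming links in that region. The *parents* of a region $R$ are the regions containing an incoming link of its leader, and they form the set $\mathrm{In}(R)$. The source regions $S_1,S_2,S_3$ have no parents, and every other region has at least two. The resulting *region graph* is acyclic. We say that $R$ *reaches* $Q$ if there is a path, possibly trivial, from $R$ to $Q$. A *terminal region* is one that contains a terminal link.

Let $\alpha_1,\alpha_2,\alpha_3$ be the unit vectors and let $\bar\alpha=(1,1,1)$. A *linear code* assigns a vector $d_R$ to each region, with $d_{S_i}=\alpha_i$ and every other vector in the span of its parents' vectors. The code *serves* $Q$ if $d_Q=\bar\alpha$. A code serving all terminal regions gives a scalar linear solution of $G$.

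Let $\mathrm{reg}(\Theta)$ be the smallest set that contains $\Theta$ and contains each non-source region whose parents it contains. Put

$$\Pi_{ij}=\mathrm{reg}(S_i,S_j),\qquad \Pi_{ij}^\circ=\Pi_{ij}\setminus\{S_i,S_j\},\qquad \Pi=\Pi_{12}\cup\Pi_{13}\cup\Pi_{23}.$$

Thus $\Pi_{ij}$ consists of the regions that the third source does not reach, and $\Pi_{ij}\cap\Pi_{ik}=\{S_i\}$.

For $Q\notin\Pi$, let $\mathrm{An}(Q)$ be the set of regions outside $\Pi$ that reach $Q$. Let $\Lambda(Q)$ be the set of regions in $\Pi$ with a child in $\mathrm{An}(Q)$. Then $Q\in\mathrm{reg}(\Lambda(Q))$. Hence $\Lambda(Q)$ lies in no single $\Pi_{ij}$, and $|\Lambda(Q)|\ge2$. Also, $\Lambda(Q')\subseteq\Lambda(Q)$ for $Q'\in\mathrm{An}(Q)$.

We use two ways of extending a code.

- **(E1)** Suppose that every region of a set $\Omega$ of non-source regions reaches $Q\in\Omega$ within $\Omega$. By adding along an in-tree, we can deliver to $Q$ any combination of the vectors entering $\Omega$.
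- **(E2)** If $\bar\alpha$ is in the span of the vectors on $\mathrm{In}(Q)$, we can reset every region that $Q$ reaches to $\bar\alpha$.

Restricting a polymatroid solution to $\sigma$ and the leaders gives a polymatroid $h$ on $\sigma$ and the regions. It satisfies Definition 2.2 with regions in place of links.

**Lemma 3.1.** We may assume that $h(R)=1$ for every region $R$.

*Proof.* We use a principal extension [13]. Let $R$ be the first region, in a topological order, with $h(R)=1-\varepsilon<1$. It is not a source, so it has a parent $P$, and $h(P)=1$. Define

$$h'(Y)=\min_{Z\subseteq\{P\}}\bigl(h(Y\cup Z)+\varepsilon\,\mathbf 1[R\in Y,\ P\notin Z]\bigr).$$

The expression in parentheses is submodular in $(Y,Z)$ and monotone in $Y$, so $h'$ is a polymatroid. It agrees with $h$ on sets avoiding $R$, and $h'(R)=1$. Every relation $Q\in\mathrm{cl}(Y)$ with $Q\ne R$ is preserved. So is $R\in\mathrm{cl}(\mathrm{In}(R))$, because $P\in\mathrm{In}(R)$. Now repeat the step. ∎

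Call $R,R'$ *parallel* if $h(R,R')=1$, and write $R\approx R'$ if $\mathrm{cl}(R,\sigma)=\mathrm{cl}(R',\sigma)$. A *plain flat* is a set $\mathrm{cl}(U,U')$ with $h(U,U',\sigma)=3$. An example is $F_{ij}=\mathrm{cl}(S_i,S_j)$, which contains $\Pi_{ij}$.

**Remark 3.2.** By submodularity, $h(Y,\sigma)=h(Y)+1$ for every subset $Y$ of a plain flat. So if each of $R,R'$ lies in some plain flat, then $R\approx R'$ if and only if $h(R,R',\sigma)\le2$. If $R\approx R'$ and both lie in the same plain flat, then they are parallel. Submodularity also gives $F_{ij}\cap F_{ik}=\mathrm{cl}(S_i)$.

### B. Colored Points

Fix an odd prime $p$ and let $\mathbb K=\mathbb F_p(\tau_1,\tau_2,\dots)$, where the $\tau_i$ are indeterminates. We view nonzero vectors as points of the projective plane over $\mathbb K$. The *side* $L_{ij}$ is the line $\alpha_i\alpha_j$. A line through $\bar\alpha$ is *vertical*.

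The *color* of a point $(u_1,u_2,u_3)\ne\bar\alpha$ is $(u_1-u_3)/(u_2-u_3)$. Two distinct points have the same color exactly when their line is vertical, that is, when their span contains $\bar\alpha$. The points $\alpha_1,\alpha_2,\alpha_3$ have the *constant* colors $\infty,0,1$. The *palette* consists of these three colors and the indeterminates.

**Definition 3.3.** A *grid point* is a point on a side whose color is in the palette. A *chord* is a line, neither a side nor vertical, through two grid points of which at least one has constant color. An *outer point* is a point that lies on a chord, lies on no side, and has its color in the palette.

**Lemma 3.4.**

1. A line that is neither a side nor vertical contains at most two grid points.
2. Let $X$ be an outer point on a chord $\ell$. Then $\ell$ is the only nonvertical line through $X$ and two grid points.
3. Let $A\in L_{12}$ and $B\in L_{13}$ have the same indeterminate color. Let $X$ and $Y$ be outer points of different colors on the chords $A\alpha_3$ and $B\alpha_2$, respectively. Then the line $XY$ contains no grid point.

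*Proof.* See Appendix A. ∎

### C. Serving Three Regions

The next lemma is one direction of the 3s/3t theorem of [5], in the form that we need.

**Lemma 3.5.** Suppose that $Q_1,Q_2,Q_3\notin\Pi$ and that no linear code over $\mathbb K$ serves all three. Put $\Lambda_j=\Lambda(Q_j)$. After renaming the sources and the $Q_j$, there are $P_1\in\Pi^\circ_{23}$ and $P_2\in\Pi^\circ_{12}$ with

$$\Lambda_1=\{S_1,P_1\},\qquad \Lambda_2=\{P_1,P_2\},\qquad \Lambda_3\subseteq\mathrm{reg}(S_1,P_2)\cup\Pi_{13}.\tag{C-IR}$$

*Proof.* See Appendix B. ∎

We call $P_1$ the *pivot*. It belongs to the first two sets of (C-IR) and not to the third. The three sets are distinct, so any two regions outside $\Pi$ can be served together.

## IV. A Necessary and Sufficient Condition for 3s/4t Sum-Networks

Let $G$ have at most four terminals and a polymatroid solution $h$, normalized as in Lemma 3.1. No terminal region lies in $\Pi$, because $\sigma\notin F_{ij}$.

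We assume that no linear code over $\mathbb K$ serves all terminal regions, and derive a contradiction. Let $T_1,\dots,T_m$, with $m\le4$, be a minimal family of terminal regions that cannot be served together. By (E2), none of them reaches another.

### A. Shared Regions

A region outside $\Pi$ is *shared* if it reaches at least two of the $T_j$. The terminal-separable case of [5] is the case without shared regions. We call $T_j$ *mixed* if a shared region reaches it.

**Lemma 4.1.** If $Q$ is shared, then $m=4$ and $Q$ reaches exactly two of the $T_j$. If $T_i,T_j$ are the other two, then $\Lambda(Q),\Lambda(T_i),\Lambda(T_j)$ satisfy (C-IR) in some order.

*Proof.* By (E2), no code serves $Q$ together with the $T_j$ that $Q$ does not reach. Apply Lemma 3.5. ∎

**Lemma 4.2.** One of the following holds.

- (a) At most two of the $T_j$ are mixed.
- (b) After renaming, $\Lambda(T_4)=\{A,B\}$ with $A\in\Pi_{12}^\circ$ and $B\in\Pi_{13}^\circ$, and every shared $Q$ has $\Lambda(Q)=\{A,S_3\}$ or $\Lambda(Q)=\{B,S_2\}$.

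*Proof.* We first show that a mixed $T_i$ has $|\Lambda(T_i)|\ge3$. Suppose that $|\Lambda(T_i)|=2$ and that a shared region $Q$ reaches $T_i$ and $T_j$. Replace $Q$ by an earliest region of $\mathrm{An}(Q)$. Then $\mathrm{In}(Q)=\Lambda(Q)=\Lambda(T_i)$. By minimality, some code serves the whole family except $T_j$. Since it serves $T_i$, we can apply (E2) at $Q$ and serve $T_j$ too. This is a contradiction.

Now suppose that (a) fails. In Lemma 4.1, at least one of the two terminal sets has size two. So we may assume that $|\Lambda(T_4)|=2$, that $T_4$ is not mixed, and that $T_1,T_2,T_3$ are mixed.

Each shared $Q$ misses one mixed region $T_k$. Since $|\Lambda(T_k)|\ge3$, this is the third set of (C-IR), and the first two are $\Lambda(Q)$ and $\Lambda(T_4)$ in some order.

If $\Lambda(T_4)$ contains a source, then its other element is the pivot for every shared $Q$. This element then belongs to every $\Lambda(Q)$, and therefore to $\Lambda(T_k)$ for every mixed $T_k$. That is impossible, since the third set avoids the pivot. So $\Lambda(T_4)$ is always the second set and $\Lambda(Q)$ is the first, which gives (b). ∎

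**Lemma 4.3.** Every shared region $Q$ satisfies one of the following:

1. $\Lambda(Q)\subseteq F_{ij}$ for some $i,j$;
2. $\Lambda(Q)=\{U,U'\}$, where $h(U,U',\sigma)=3$ and $U\approx S_i$ for some $i$.

*Proof.* Use the names in (C-IR) for the three sets of Lemma 4.1. Each terminal region $T$ has $\sigma\in\mathrm{cl}(\Lambda(T))$. This has three consequences.

- If $\Lambda_1$ belongs to a terminal region, then $S_1\approx P_1$.
- If $\Lambda_2$ does, then $P_1\approx P_2$.
- If $\Lambda_3$ does, then $h(S_1,P_2,S_3)=3$. Hence $h(S_1,P_2)=2$ and $h(S_1,P_2,\sigma)=3$.

Case 1: $\Lambda(Q)=\Lambda_3$. Then $S_1\approx P_2$, and these two regions are parallel by Remark 3.2. So $\Lambda(Q)\subseteq F_{13}$.

Case 2: $\Lambda(Q)=\Lambda_1$ or $\Lambda(Q)=\Lambda_2$. Then $\mathrm{cl}(\Lambda(Q),\sigma)$ contains $S_1$ and $P_2$, so it has rank 3. Take $U=S_1$ or $U=P_1$, respectively. ∎

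### B. Coding on the Shared Regions

Let $\Gamma$ consist of $\Pi$ and the shared regions. Let $\Gamma_0$ consist of $\Pi$ and the shared regions satisfying Lemma 4.3(1), and put $\Gamma_1=\Gamma\setminus\Gamma_0$. Both $\Gamma$ and $\Gamma_0$ are closed under taking parents.

Each region of $\Gamma_0$ lies, together with its parents, in some $F_{ij}$. Each $R\in\Gamma_1$ lies in the plain flat $\mathrm{cl}(\Lambda(R))$. A parent of such an $R$ either belongs to $\Lambda(R)$ or is a region $R'\in\Gamma_1$ with $\Lambda(R')=\Lambda(R)$.

Give the classes of $\approx$ distinct palette colors, using $\infty,0,1$ for the classes of $S_1,S_2,S_3$. We now define a point $d_R$ for each $R\in\Gamma$.

For $R\in\Gamma_0\cap F_{ij}$, let $d_R$ be the point of $L_{ij}$ with the color of $R$. By Remark 3.2, such an $R$ also lies in $F_{ik}$ exactly when $R\approx S_i$, that is, when $d_R=\alpha_i$. So $d_R$ is well defined, and

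$$d_R\in L_{ij}\iff R\in F_{ij}\qquad(R\in\Gamma_0).\tag{1}$$

For $R\in\Gamma_1$ with $\Lambda(R)=\{U,U'\}$, the points $d_U,d_{U'}$ have different colors, and one of these is constant. By (1), the two points lie on no common side. So their line $\ell_R$ is a chord. Let $d_R$ be the point of $\ell_R$ with the color of $R$.

Every $d_R$ is thus a grid point or an outer point. We call the sides and the chords $\ell_R$ the *used lines*.

**Lemma 4.4.**

1. For each used line, the regions of $\Gamma$ whose points lie on it belong to one plain flat.
2. Regions of $\Gamma$ with the same point are parallel.
3. The points $d_R$ form a linear code on $\Gamma$.

*Proof.* Within $\Gamma_0$, claim 2 follows from (1) and Remark 3.2. Suppose that $R\in\Gamma_1$ has a grid point, and let $\Lambda(R)=\{U,U'\}$. By Lemma 3.4(1), we may assume that $d_R=d_U$. By Remark 3.2, $R$ is parallel to $U$. So every region with a grid point is parallel to a region of $\Gamma_0$ with the same point. This proves claim 2 for grid points and claim 1 for sides.

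Next, let $R\in\Gamma_1$ and $d_Q\in\ell_R$. If $d_Q$ is a grid point, then $Q$ is parallel to a member of $\Lambda(R)$. If $d_Q$ is outer, then $\ell_Q=\ell_R$ by Lemma 3.4(2). This chord has only two grid points, so $\mathrm{cl}(\Lambda(Q))=\mathrm{cl}(\Lambda(R))$. In both cases $Q\in\mathrm{cl}(\Lambda(R))$. This proves claim 1 for chords, and Remark 3.2 then gives claim 2 for outer points.

Finally, the points of a non-source region $R\in\Gamma$ and of its parents lie on one used line. If the parents have two distinct points, they span this line. Otherwise they are all parallel, so $R$ is parallel to them. Then $R$ has their color and hence their point. ∎

### C. Main Result

**Theorem 4.5.** For a 3s/nt sum-network $G$ with $n\le4$, the following are equivalent.

1. For every odd prime $p$, $G$ has a scalar linear solution over all sufficiently large finite fields of characteristic $p$.
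2. $G$ has a scalar linear solution over some finite field.
3. $G$ has capacity at least 1 over some finite abelian group.
4. $G$ has a polymatroid solution.

*Proof.* Clearly $1\Rightarrow2\Rightarrow3$, and Lemma 2.3 gives $3\Rightarrow4$. For $4\Rightarrow1$, it is enough to find a solution over $\mathbb K$. Its coefficients are finitely many rational functions, and in a large enough finite field we can evaluate them at a point where no denominator vanishes. So it remains to contradict the assumption made at the start of this section.

Put $\Omega_j=\mathrm{An}(T_j)\setminus\Gamma$. These sets are disjoint, and every region of $\Omega_j$ reaches $T_j$ within $\Omega_j$. Let $\Theta_j$ be the set of regions outside $\Omega_j$ with a child in $\Omega_j$. Then $\Theta_j\subseteq\Gamma$ and $\sigma\in\mathrm{cl}(\Theta_j)$. By (E1), we only need a code on $\Gamma$ in which the span of each $\Theta_j$ contains $\bar\alpha$. Regions outside $\Gamma$ and the $\Omega_j$ can be given the zero vector.

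Start from the code of Lemma 4.4, and call $j$ *bad* if the span of $\Theta_j$ misses $\bar\alpha$.

Suppose that $\Theta_j$ has at most two distinct points, represented by $R,R'$. By Lemma 4.4(2), $\sigma\in\mathrm{cl}(R,R')$. Hence $R\approx R'$, and $R,R'$ are not parallel. Their points are distinct and have the same color, so $j$ is not bad.

A bad $j$ therefore has at least three points, all on a nonvertical line $\mu_j$. By Lemma 4.4(1), $\mu_j$ is not a used line. If two of these points were grid points, a third point would contradict Lemma 3.4(1) or (2). So at least two of them are outer, and in particular $T_j$ is mixed. The outer points on $\mu_j$ have different colors and lie on different used chords.

Case 1: Lemma 4.2(b) holds. Then $A\approx B$, and the only possible used chords are $d_A\alpha_3$ and $d_B\alpha_2$. If some $j$ is bad, both lines must be chords, so the common color of $A$ and $B$ is an indeterminate. The line $\mu_j$ contains an outer point of each chord, and its third point from $\Theta_j$ must be a grid point. This contradicts Lemma 3.4(3). So no $j$ is bad.

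Case 2: At most two of the $T_j$ are mixed. For each bad $j$, select one outer point of $\Theta_j$. If there is another mixed $T_i$ and $\Theta_i$ spans a vertical line, select a point off that line. This is possible because $\Theta_j$ has outer points of two colors.

A selected point $X$ lies on a unique used line, say $d_Ud_{U'}$. At every region carrying $X$, replace it by $d_U+\tau d_{U'}$, using a new indeterminate $\tau$ for each selected point. All regions stay on their used lines, equal points stay equal, and distinct points stay distinct. So we still have a linear code on $\Gamma$. We check each $\Theta_j$.

- If $T_j$ is not mixed, or if $\Theta_j$ spanned a vertical line, then no point of $\Theta_j$ has moved.
- If $\Theta_j$ spanned $\mathbb K^3$, it still does, since the old points are specializations of the new ones.
- If $j$ was bad, moving only its selected point off $\mu_j$ would give rank three. That position is also a specialization of the new one, so $\Theta_j$ now spans $\mathbb K^3$.

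In both cases all the $T_j$ can be served, which is the required contradiction. ∎

**Remark 4.6.** The prime 2 cannot be included in statement 1. The 3s/4t network $\mathcal S_4^*$ of [14] is linearly solvable exactly in characteristic different from 2.

## V. Sum-Networks with Five and Six Terminals

Consider five coding regions and four terminal regions with the following parents.

| Coding region | Parents | Terminal region | Parents |
|---|---|---|---|
| $A$ | $S_1,S_2$ | $T_1$ | $A,B$ |
| $B$ | $S_1,S_3$ | $T_2$ | $C,S_3$ |
| $V$ | $S_2,S_3$ | $T_3$ | $D,S_2$ |
| $C$ | $A,V$ | $T_4$ | $C,D,S_1$ |
| $D$ | $B,V$ | | |

We complete this graph in two ways.

- For $G_5$, add a terminal region $T_5$ with parents $V,S_1$.
- For $G_6$, instead add a coding region $A'$ with parents $S_1,S_2$, a terminal region $T_5$ with parents $A',V$, and a terminal region $T_6$ with parents $A,A',S_3$.

To obtain the networks, replace each coding region $R$ by a link $(u_R,v_R)$. Put $v_{S_i}=s_i$ and $u_{T_j}=t_j$, and add a link $(v_P,u_R)$ whenever $P$ is a parent of $R$. In a code, we also write $R$ for the message on $(u_R,v_R)$, and we put $s=x+y+z$.

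### A. Five Terminals

**Theorem 5.1.** The 3s/5t network $G_5$ has a polymatroid solution. Over every finite abelian group, its capacity is at most $35/36$.

*Proof.* Any two of the triples

$$S_1S_2A,\quad S_1S_3B,\quad S_2S_3V,\quad AVC,\quad BVD,\quad AB\sigma,\quad CS_3\sigma,\quad DS_2\sigma,\quad VS_1\sigma$$

share at most one element. They are therefore the dependent triples of a simple matroid of rank three. In this matroid $\{C,D,S_1\}$ is a basis, and so is any triple from $\{S_1,S_2,S_3,\sigma\}$. Assign $\sigma$ to the terminal links, and assign to each other link the element of its region. This is a polymatroid solution.

Now fix a $(k,l)$ code and put $\delta=\max\{l/k-1,0\}$. We measure entropy in units of $k\log|\mathcal A|$, so each link has entropy at most $1+\delta$. The following facts hold for all inputs.

- $(A,B)$, $(C,z)$, $(D,y)$ and $(C,D,x)$ each determine $s$.
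- $V$ determines $y+z$: apply the decoder of $T_5$ with $x=0$.
- $(A,x)$ determines $y$: apply the decoder of $T_1$ to $A$ and $B(x,0)$. In the same way, $(B,x)$ determines $z$.

*Step 1: a difference of small entropy.* Let $x,y,z,w$ be independent and uniform, and put

$$W=\bigl(A(x,y),\,B(x,z),\,V(y,w)\bigr).$$

Let $(x',y',z',w')$ be a conditionally independent copy of $(x,y,z,w)$ given $W$. Define

$$\Delta=(\Delta_1,\Delta_2,\Delta_3)=(x'-x,\ y'-y,\ z'-z).$$

Both tuples give the same $W$, so $\Delta_1+\Delta_2+\Delta_3=0$ and $w'-w=-\Delta_2$. Given $(x,y,z,w)$, the difference $\Delta$ therefore determines the copy, and

$$H(\Delta\mid x,y,z,w)=4-H(W)\ge1-3\delta.\tag{2}$$

The triple $(x,y,x')$ determines $A$, then $y'$, and then $\Delta$. So $H(\Delta,x,y)\le3$, and likewise $H(\Delta,x,z)\le3$. Submodularity and (2) give

$$H(\Delta,x)\le6-H(\Delta,x,y,z)\le2+3\delta.$$

The message $\tilde C=C(A,V(y,w))$ is the same for the inputs $(x,y,w)$ and $(x',y',w')$. By the decoder of $T_2$, the triple $(\tilde C,w,w')$ determines $x+y$ and $x'+y'$. It also determines $\Delta_2$, and hence $\Delta$. So $H(\Delta,x+y,w)\le3+\delta$. Using submodularity and (2) again,

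$$H(\Delta)\le H(\Delta,x)+H(\Delta,x+y,w)-H(\Delta,x,y,w)\le1+7\delta.\tag{3}$$

*Step 2: the messages entering $T_4$.* From now on, $V,C,D$ are the messages for the input $(x,y,z)$. Put $N=H(x,y,z,\Delta)$, so that $N\ge4-3\delta$ by (2). Define

$$Z=x'+y+z=s+\Delta_1,\qquad \beta=y+z-y'=z-\Delta_2,\qquad \gamma=y+z-z'=y-\Delta_3.$$

These variables satisfy

$$\beta+\gamma=Z-x.\tag{4}$$

The triple $(A,V,Z)$ determines $y+z$, then $x'$, and then $y'$. So it determines $(C,\beta,Z)$. The triple $(C,z,\Delta)$ determines $s$, so it also determines $(C,\beta,Z)$. Together the two triples determine $(x,y,z,\Delta)$. By submodularity and (3),

$$H(C,\beta,Z)\le(3+2\delta)+(3+8\delta)-N.$$

On the other hand, $(\beta,Z,x,y+z)$ determines $x'$ and $y'$, then $A$, and then $y$. So it determines $(x,y,z,\Delta)$, and $H(\beta,Z)\ge N-2$. Hence

$$H(C\mid\beta,Z)\le8+10\delta-2N\le16\delta.$$

The same argument, with $(B,D,\gamma)$ in place of $(A,C,\beta)$ and with $y,z$ exchanged, gives $H(D\mid\gamma,Z)\le16\delta$.

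Finally, $(x,\beta,Z,C,D)$ determines $y+z$ by the decoder of $T_4$, so it determines $(x,y,z,\Delta)$. By (4), its first three entries determine $\gamma$. Therefore

$$4-3\delta\le N\le H(x,\beta,Z)+H(C\mid\beta,Z)+H(D\mid\gamma,Z)\le3+32\delta.$$

Thus $\delta\ge1/35$, which means $k/l\le35/36$. ∎

**Remark 5.2.** Repeating a terminal gives the same conclusion for every $n\ge5$. So no necessary condition that follows from the Shannon inequalities for the link messages and the sum can be sufficient for any such $n$.

### B. Six Terminals

**Theorem 5.3.** The 3s/6t network $G_6$ has no scalar linear solution over any field. It has a linear $(2,2)$ code over every finite field of odd characteristic.

*Proof.* Suppose that a scalar linear solution exists. After rescaling the messages, $T_1$ and $T_5$ force

$$A=ax+y,\qquad B=(1-a)x+z,\qquad V=by+z,\qquad A'=x+(1-b)y\tag{5}$$

for some scalars $a,b$. The message $x$ reaches $T_2$ only through $A$, and reaches $T_3$ only through $B$. So $a\ne0,1$, and $f=1-a^{-1}$ is nonzero.

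Rescale $C$ and $D$ so that $s-C$ is a multiple of $z$ and $s-D$ is a multiple of $y$. Comparing coefficients gives $b\ne0$ and

$$C=a^{-1}A+fb^{-1}V=x+y+fb^{-1}z,\qquad D=(1-a)^{-1}B+f^{-1}V=x+f^{-1}by+z.\tag{6}$$

It follows that

$$A-aA'=a(b-f)y,\qquad (C-x)-fb^{-1}(D-x)=(1-fb^{-1}f^{-1}b)\,y.\tag{7}$$

Scalars commute, so the second expression in (7) vanishes. Thus $T_4$ receives only the span of $x$ and $y+fb^{-1}z$, and it can decode only if $b=f$. But then $A=aA'$, so $T_6$ receives only the span of $ax+y$ and $z$. Since $a\ne1$, it cannot decode.

For the vector code, let $x,y,z$ have two coordinates each, and take

$$f=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad b=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad a=(1-f)^{-1}.$$

The determinants of $f$, $1-f$, $b$ and $b-f$ are $1$, $2$, $-2$ and $-1$. So these matrices are invertible, as is $1-a=-af$. Define the messages by (5) and (6). The identities (6) and (7) remain valid, since they do not require $b$ to commute with $f$.

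The terminals $T_1$ and $T_5$ add their inputs, while $T_2$ and $T_3$ decode by (6). The first identity in (7) lets $T_6$ recover $y$, and then $x$. Since $bf=-fb$, the second expression in (7) equals $2y$. So $T_4$ recovers $y$, and then $z$. ∎

**Remark 5.4.** In general position, the scalar dependence of $x,C,D$ is Pappus' theorem for the collinear triples $(A,B,s)$ and $(z,y,V)$. The extra terminals of $G_5$ and $G_6$ exclude the degenerate positions in which $T_4$ could still obtain the sum.

## VI. Conclusions and Discussions

For three-source sum-networks, the Shannon inequalities decide solvability for all networks with $n$ terminals if and only if $n\le4$. In that range, scalar linear codes attain rate one whenever arbitrary codes can approach it. With five terminals, non-Shannon reasoning is needed. With six, scalar linear solvability is strictly stronger than solvability.

Our condition for four terminals is a linear program, and we have not listed the forbidden structures that correspond to it. We have not determined the exact capacity of $G_5$. We also leave open whether some solvable 3s/5t network has no scalar linear solution. By Theorems 4.5 and 5.3, the least number of terminals for such a three-source example is five or six.

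## Appendix A: Proof of Lemma 3.4

Let $t$ be one of the indeterminates. Call a point or line *free of* $t$ if it is defined over the subfield generated by the other indeterminates. Joins and intersections of distinct objects free of $t$ are again free of $t$. The sides are free of $t$, and so are the vertical lines and grid points of every other palette color. A point of color $t$ is not. Distinct points on a nonvertical line have distinct colors.

Permuting the sources changes colors by a fractional linear map over $\mathbb F_p$ that permutes $\infty,0,1$. An automorphism of $\mathbb K$ restores the palette, so we may use this symmetry.

We write $(c,g)$ for the point $(c-g,1-g,-g)$, which has color $c$. The sides $L_{12},L_{13},L_{23}$ are then $g=0$, $g=1$ and $g=c$. Points of color $\infty$ correspond to slopes.

*Claim 1.* Suppose that the line contains three grid points. If one has an indeterminate color $t$, then the line through the other two is free of $t$. So is its intersection with each side, a contradiction.

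Hence all three are among the six grid points of constant color, namely the $\alpha_i$ and the $\bar\alpha-\alpha_i$. A line joining $\alpha_i$ to another of these six is a side or is vertical. The three points $\bar\alpha-\alpha_i$ have determinant $\pm2\ne0$. This proves the claim.

*Claim 2.* Write $\ell=ZP$, where $Z,P$ are grid points and $Z$ has constant color. Suppose that another nonvertical line $\mu$ contains $X$ and two grid points $Y,Y'$. It is not a side. If $X$ had an indeterminate color, then $\ell$ and $\mu$ would both be free of it, and so would $X$. So $X$ has constant color.

If $\ell$ is free of $t$, then so is $X$. In that case $Y$ cannot have color $t$, since $\mu=XY'$ would be free of $t$. The same holds for $Y'$. Conversely, if $\mu$ is free of $t$, then so are $X$, $\ell=XZ$ and $P$. Two cases remain.

Case 1: All four grid points have constant color. Then each of the two lines joins two points $\bar\alpha-\alpha_i$ and $\bar\alpha-\alpha_j$. On this line, the point of the third constant color is $\bar\alpha+\alpha_k$. It determines $\{i,j\}$, so $\ell=\mu$, a contradiction.

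Case 2: Each line joins a grid point of constant color to a grid point of the same indeterminate color $t$. By symmetry, assume that $X$ has color $\infty$, so the two lines have equal slopes. Each joins one of $(0,0),(0,1),(1,0),(1,1)$ to one of $(t,0),(t,1),(t,t)$. Six of these joins are not sides, and their slopes are

$$\pm\frac1t,\qquad \pm\frac1{t-1},\qquad \frac{t-1}{t},\qquad \frac t{t-1}.$$

These are distinct because $p$ is odd. So again $\ell=\mu$, a contradiction.

*Claim 3.* Here $A=(t,0)$ and $B=(t,1)$, and the chords are $g=(c-t)/(1-t)$ and $g=c/t$. By claim 2, $XY$ is neither of them. Suppose that $XY$ contains a grid point $Z$.

If $X$ had an indeterminate color $t'$, then $t'\ne t$ because $X\ne A$. Both $YZ$ and the first chord would be free of $t'$, and so would $X$. Hence $X$ has color $0$ or $\infty$. Likewise, $Y$ has color $1$ or $\infty$. The two colors differ, so after exchanging sources 2 and 3 if necessary, $X=(0,-t/(1-t))$.

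The line $XY$ then meets the sides in the following colors.

| $Y$ | $g=0$ | $g=1$ | $g=c$ |
|---|---|---|---|
| slope $1/t$ | $t^2/(1-t)$ | $t/(1-t)$ | $t^2/(1-t)^2$ |
| $(1,1/t)$ | $t^2/(1-t+t^2)$ | $t/(1-t+t^2)$ | $t^2/(1-2t+2t^2)$ |

None of these is in the palette, a contradiction. ∎

## Appendix B: Proof of Lemma 3.5

We give a direct proof. One reason is that the second compatibility condition in [5], as printed, omits the subclass $[S_k]_{i,j}$, whose vectors also lie on $L_{ij}$.

Let $\Lambda_1,\Lambda_2,\Lambda_3$ be subsets of $\Pi$, none contained in a single $\Pi_{ij}$, for which (C-IR) fails under every renaming. We construct a code on $\Pi$ that *satisfies* each $\Lambda_j$, meaning that the span of its vectors contains $\bar\alpha$.

This will prove the lemma. If the sets $\mathrm{An}(Q_j)$ are disjoint, apply (E1). Otherwise, repeatedly replace two of the regions by a common ancestor outside $\Pi$, until the sets $\mathrm{An}$ are disjoint. At most two regions remain, so (C-IR) fails. Apply (E1) and then (E2).

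Call two regions of $\Pi$ *transversal* if no $\Pi_{ij}$ contains both. Each $\Lambda_j$ contains a transversal pair or all three sources, and in the latter case every code satisfies it. Transversal pairs have six types: three of the form $(S_k,\Pi^\circ_{ij})$ and three of the form $(\Pi^\circ_{ij},\Pi^\circ_{ik})$.

Giving all of $\Pi_{ij}^\circ$ a single point $u_{ij}\in L_{ij}$ always defines a code. We use three such codes.

- **(U1)** Taking $u_{ij}=\alpha_i+\alpha_j$ satisfies all pairs that contain a source.
- **(U2)** Giving the $u_{ij}$ a common indeterminate color satisfies all pairs that contain no source.
- **(U3)** Taking $u_{23}=\alpha_2+\alpha_3$ and $u_{12}=u_{13}=\alpha_1$ satisfies all pairs that meet $\Pi_{23}^\circ$.

Any two types can be satisfied together. Up to symmetry, the only combination not covered above is $(S_1,\Pi_{23}^\circ)$ with $(\Pi_{12}^\circ,\Pi_{13}^\circ)$. For it, take $u_{23}$ from (U1) and $u_{12},u_{13}$ from (U2).

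Below, coloring a region means giving it the point of that color on its side.

Case 1: After renaming, $\Lambda_1=\{P,Q\}$ and $\Lambda_2=\{Q,P'\}$, where $P\ne P'$ both lie in $\Pi_{12}$.

If neither $P$ nor $P'$ is a source, the two pairs have the same type and we are done. Otherwise we may assume that $P=S_1$, which forces $Q\in\Pi_{23}^\circ$ and $P'\in\Pi_{12}^\circ$. If $\Lambda_3$ meets $\Pi_{23}^\circ$, use (U3).

In the remaining situation, the failure of (C-IR) gives a region $A\in\Lambda_3\cap\Pi_{12}$ outside $\mathrm{reg}(S_1,P')$. There is also a region $B\in\Lambda_3\cap\Pi_{13}$ other than $S_1$. Give color $\infty$ to $Q$ and to all of $\mathrm{reg}(S_1,P')$. If exactly one of $A,B$ is a source, give its color to the other. If neither is, give them a common indeterminate color. Give each remaining non-source region its own new indeterminate color.

This is a code. Each non-source region either has two parents with distinct points, or lies with all its parents in $\mathrm{reg}(S_1,P')$. The code satisfies $\Lambda_1$ and $\Lambda_2$. It satisfies $\Lambda_3$ through $A,B$ unless these are $S_2,S_3$. In that event $\Lambda_3$ has a further region outside $\Pi_{23}$, whose point is off $L_{23}$, so its span is $\mathbb K^3$.

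Case 2: Case 1 does not occur. Form the graph whose edges are the sets $\Lambda_j$ of size two. Distinct vertices at distance at most two are then transversal.

If the graph is a path with three edges, each vertex belongs to a set of three pairwise transversal regions. Such a set contains no source, so (U2) works.

Otherwise any two vertices of a component are transversal. Treat the other regions of $\Pi$ as singleton components. Give the components distinct palette colors, using $\infty,0,1$ for those containing $S_1,S_2,S_3$. All regions now have distinct points, so this is a code. Each $\Lambda_j$ of size two is satisfied. A larger $\Lambda_j$ has at least three grid points, and they do not all lie on one side. By Lemma 3.4(1), it spans a vertical line or $\mathbb K^3$. ∎
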